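\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{\Large\bf A Neutrality Law for Cooperative Robust Output Regulation of Large Teams of Square Linear Agents under Arbitrarily Long Delays}
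\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which prescribed compact sets of models a network of square linear agents can tolerate in cooperative robust output regulation. A linear time-invariant distributed output feedback law must exist for every pair of known input and communication delays, on a neighborhood of the set that is independent of the delays. The digraph is fixed and known, the exosystem has imaginary spectrum, and the agents belong to finitely many types with jointly uncertain models. At each undamped frequency, a type carries a charge, namely the $K$-theory class of its frequency response. We prove that four conditions are necessary: a spanning tree, stability of the uncertain dynamics, absence of singular matrices from two polynomial hulls, and zero total charge in every strongly connected component. They are sufficient once each type present in a component has at least $k_*$ members there, where $k_*$ is independent of the graph and the delays. For nominally identical agents, either no team succeeds or the feasible component sizes are all but finitely many multiples of an integer $q$, and every $q$ occurs. For instance, planar double integrators with a common unknown actuator rotation can be regulated over a leader-rooted digraph exactly when every strongly connected component has even size.
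\end{abstract}

\section{INTRODUCTION}

The subject of this paper is the cooperative robust output regulation of the time-delay agents
\begin{equation}\label{sys}
\begin{split}
\dot x_i(t)&=A_ix_i(t)+B_i\mu_i(t-\tau_{con}-h_i)+E_iv(t),\qquad y_i(t)=C_ix_i(t),\\
\alpha(D)\xi_i&=u_i,\qquad \mu_i=\alpha(D+1)\xi_i,\qquad i=1,\dots,N,
\end{split}
\end{equation}
where $D=d/dt$, $x_i\in\R^n$, the control $u_i$ and the output $y_i$ lie in $\R^p$, and $n\ge p$. The input delay $\tau_{con}\ge0$ is known. The matrices $A_i,B_i,C_i,E_i$ and the extra delays $h_i\ge0$ are uncertain.

The second line of \eqref{sys} is a known actuator with transfer function $\alpha(s+1)/\alpha(s)$, where $\alpha$ is a monic real polynomial whose roots lie on the imaginary axis. It accounts for integrators and other undamped modes of known location. The choice $\alpha=1$ gives $\mu_i=u_i$.

The leader and the tracking errors are
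\begin{equation}\label{exo}
\dot v=Sv,\qquad y_0=-Fv,\qquad e_i=y_i-y_0 .
\end{equation}
Information travels along a known digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$, with node $0$ as the leader. Follower $i$ hears the nodes $j\in\mathcal N_i$, with weights $a_{ij}>0$, after a known delay $\tau_{com}\ge0$. We admit all real, finite-dimensional, linear time-invariant output feedback laws
\begin{equation}\label{ctr}
\begin{split}
\dot z_i(t)&=\Phi_iz_i(t)+\sum_{j\in\mathcal N_i\cup\{i\}}\big(\Phi_{ij}z_j(t-\tau_{com})+G_{ij}y_j(t-\tau_{com})\big),\\
u_i(t)&=K_iz_i(t)+\sum_{j\in\mathcal N_i\cup\{i\}}\big(K_{ij}z_j(t-\tau_{com})+L_{ij}y_j(t-\tau_{com})\big),
\end{split}
\end{equation}
with $z_0=0$. We put $\tau=\tau_{con}+\tau_{com}$.

The distributed internal model was developed in \cite{WHHJ,SHH}, and versions for heterogeneous agents are given in \cite{SY,GS}. Lu and Huang \cite{LH} combined it with the low gain method of \cite{ZL} to handle arbitrary input and communication delays; see \cite{YH} for discrete time. Under the classical regulator assumptions, they showed that nominally identical agents without exponentially unstable modes can be regulated exactly when the graph has a spanning tree rooted at the leader. Robustness there is local: the law works on some neighborhood of one known model, and that neighborhood depends on the delays.

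We determine, for large teams, which uncertainty sets can be prescribed in advance. The answer involves the graph in a new way. Suppose that agents of one type share the same unknown nominal model. At each eigenvalue of $S$ and each root of $\alpha$, we attach to every type a \emph{charge} in an abelian group. Under the standing Assumption \ref{A1}, the results are these.
\begin{itemize}
\item If one neighborhood of the uncertainty set can be handled at every delay, then the graph has a spanning tree, the $A_i$ are Hurwitz, a polynomial hull condition holds, and the charges in each strongly connected component add up to zero. The converse holds when each type present in a component has sufficiently many members there (Theorem \ref{T1}).
\item With a single type, neutrality is a divisibility condition on the component sizes (Theorem \ref{T2}). Every divisor occurs.
\item Some uncertainty sets are tolerated by a pair of agents and by no odd team. Others are tolerated by no team of one type, but are tolerated by two types in equal numbers (Section \ref{ex}).
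\end{itemize}

The closest precedent that we know is due to Hara, Kanno and Tanaka \cite{HKT}. For one known transfer function and constant gains, they showed that an even number of identical agents may be stabilizable although a single agent is not. Here the laws are dynamic and the models fill an arbitrary compact set. Two classical limitations of a single loop are the simplest relatives of our conditions: the determinant of the steady-state gain must not change sign under integral control \cite{Mor}, and an undamped frequency $\omega$ limits the delay margin to $2\pi/\omega$ \cite{MM}. Suitable teams overcome both. Algebraic topology has also been applied to the robust stability analysis of a given loop \cite{Jon}.

Several tools are borrowed. The reduction in Section \ref{frame} combines low gain design in the tradition of Davison \cite{Dav} with the conformal mapping method of \cite{KT}. The main step, in Section \ref{main}, lets agents serve one another as physical copies of the unknown model, much as a gain-scheduled controller contains a copy of the parameter block \cite{Pac}. It uses Oka's continuity argument for polynomial hulls \cite{Sto}, a theorem of Arens \cite{Are}, and the linearization trick of Higman \cite{Hig}, which also appears in \cite{AB}.

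Section \ref{form} states the problem. Section \ref{frame} reduces it to a question about matrices, which Section \ref{main} answers. Examples and conclusions follow in Sections \ref{ex} and \ref{con}.

{\bf Notation.} $\C_+$ is the closed right half-plane. The symbols $\oplus$ and $\otimes$ denote the block diagonal sum and the Kronecker product, and $\col$ denotes stacking. A \emph{component} is a strongly connected component of the subgraph of followers. We write $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Compact sets are nonempty.

\section{Problem formulation and preliminaries}\label{form}

Let $\cP$ be the space of all parameters $w=(A_i,B_i,C_i,E_i,h_i)_{i=1}^N$ with $h_i\ge0$.

\begin{Definition}\label{D1}
A law \eqref{ctr} solves the problem on $W'\subset\cP$ if the following hold for every $w\in W'$.
\begin{Property}\label{P1}
With $v=0$, the closed loop is exponentially stable.
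\end{Property}
\begin{Property}\label{P2}
For all initial conditions and all $i$, $e_i(t)\to0$.
\end{Property}
A compact set $W\subset\cP$ is \emph{tolerable} if it has a neighborhood $W'$ in $\cP$ such that, for every pair $(\tau_{con},\tau_{com})$, some law \eqref{ctr} solves the problem on $W'$.
\end{Definition}

The law may depend on the delays, but $W'$ may not.

Our main results concern the following sets. Each follower has a type $\ell\in\{1,\dots,\nu\}$, and every type occurs. Let $\Theta$ be any compact set of tuples $\theta=(\theta_1,\dots,\theta_\nu)$, where each $\theta_\ell$ is a model $(A,B,C,h)$. The set $W_\Theta$ consists of those $w$ in which, for some $\theta\in\Theta$, all followers of type $\ell$ have the model $\theta_\ell$ and the $E_i$ have given nominal values. Thus the large uncertainty is shared, while the neighborhood $W'$ allows small individual deviations. Nominally identical agents correspond to $\nu=1$.

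We refer to three assumptions.

\begin{Assumption}\label{A1}
The spectrum of $S$ is purely imaginary, and $F\ne0$.
\end{Assumption}
\begin{Assumption}\label{A2}
Every follower can be reached from node $0$ in $\bar{\mathcal G}$.
\end{Assumption}
\begin{Assumption}\label{A3}
Every $A_i$ is Hurwitz on the uncertainty set.
\end{Assumption}

\begin{Remark}
Only Assumption \ref{A1} is in force throughout. The other two will be shown to be necessary for tolerability.
\end{Remark}

Let $d$ be the minimal polynomial of $S$, let $\beta=\alpha d$, and let $\Omega$ be the set of roots of $\beta$. For $\lambda\in\Omega$, put $\F_\lambda=\R$ if $\lambda=0$ and $\F_\lambda=\C$ otherwise. The response of a model $\theta_\ell=(A,B,C,h)$ is
\[
P(s,\theta_\ell)=C(sI-A)^{-1}Be^{-sh}.
\]
For a component $\cC$, we write $P_\cC(s,w)$ for the block diagonal sum of the responses of its agents.

We next recall some standard facts. Let $\F$ be $\R$ or $\C$, and let $\Lambda\subset\F^m$ be compact. Its \emph{polynomial hull} $\widehat\Lambda$ is the set of $z\in\C^m$ such that $|f(z)|\le\max_\Lambda|f|$ for all polynomials $f$. Let $\cA(\Lambda)$ be the uniform closure on $\Lambda$ of the polynomials over $\F$.
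\begin{itemize}
\item[(F1)] If $\F=\R$, then $\widehat\Lambda=\Lambda$ and $\cA(\Lambda)$ consists of all real continuous functions. If $\F=\C$, then $\widehat\Lambda$ is the maximal ideal space of $\cA(\Lambda)$. In both cases, elements of $\cA(\Lambda)$ extend to $\widehat\Lambda$ with the same maximum modulus, and are invertible if they have no zero there. For $\Lambda\subset\C$, the complement of $\widehat\Lambda$ is the unbounded component of $\C\setminus\Lambda$. See \cite{Sto}.
\item[(F2)] Two elements of $GL_r(\cA(\Lambda))$ that are homotopic as maps $\widehat\Lambda\to GL_r(\F)$ are joined by a path in $GL_r(\cA(\Lambda))$. For $\F=\R$ this follows from (F1). For $\F=\C$ it is the theorem of Arens \cite{Are,Tay}.
\item[(F3)] Consider continuous maps $f:\widehat\Lambda\to GL_r(\F)$, with $r$ arbitrary. Identify $f$ and $g$ if, after padding with identity blocks, $f$ is homotopic to $gV$ for a constant matrix $V$. The classes $[f]$ form an abelian group under $\oplus$, in which $[f^{-1}]=-[f]$. This group is $K^1(\widehat\Lambda)$ for $\F=\C$, and $KO^{-1}(\widehat\Lambda)$ modulo constant maps for $\F=\R$. See \cite{Kar}.
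\end{itemize}

\begin{Definition}\label{D2}
A compact set $\Lambda$ of tuples $M=(M_\ell)$ of matrices in $\F^{p\times p}$ is \emph{regular} if no tuple in $\widehat\Lambda$ contains a singular matrix, and the same holds for the hull of
\[
\Lambda^{-1}=\{(M_\ell^{-1}):M\in\Lambda\}.
\]
The \emph{charge} $c_\ell$ of type $\ell$ is then the class of the map $M\mapsto M_\ell$ on $\widehat\Lambda$. A vector $k=(k_\ell)$ of nonnegative integers is \emph{neutral} if $\sum_\ell k_\ell c_\ell=0$.
\end{Definition}

\section{A general framework}\label{frame}

This section removes the dynamics, the delays and the edge weights from the problem. It applies to every compact $W\subset\cP$.

\begin{Definition}\label{D3}
A compact set $\Sigma\subset\F^{r\times r}$ is \emph{admissible} over $\F$ if there are continuous $X,Y:[0,1]\to\F^{r\times r}$ with $X(0)=I$, $Y(0)=0$, $X(1)=0$ and
\[
\det\big(X(t)+MY(t)\big)\ne0\qquad(0\le t\le1,\ M\in\Sigma).
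\]
\end{Definition}

The first lemma compresses such paths into narrow frequency bands.

\begin{Lemma}\label{L1}
Let $W'$ be compact. Let $\Gamma:\C_+\times W'\to\C^{r\times r}$ be continuous and bounded, with $\Gamma(\bar s,w)=\overline{\Gamma(s,w)}$. Suppose that $\Gamma(\lambda,W')$ is admissible over $\F_\lambda$ for each $\lambda\in\Omega$. Then there are $\delta>0$ and stable proper real rational matrices $X(s),Y(s)$, with $X(\infty)=I$, such that
\begin{equation}\label{nb}
\frac{\beta(s)}{\beta(s+\delta)}X(s)+\Gamma(s,w)Y(s)
\end{equation}
is nonsingular on $\C_+\times W'$.
\end{Lemma}

\begin{Proof}
By uniform approximation with fixed end points, we may take the paths $(X_\lambda,Y_\lambda)$ to be polynomial. We choose them with conjugate coefficients for conjugate $\lambda$. By compactness, there is $\eta>0$ such that $X_\lambda(z)+\Gamma(\lambda,w)Y_\lambda(z)$ is nonsingular for all $w\in W'$ on the rectangle $0\le\re z\le1$, $|\operatorname{Im}z|\le\eta$.

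Choose an integer $b\ge4/\eta$ and put
\[
\varphi(s)=\frac1b\sum_{l=1}^b\frac1{1+2^ls}.
\]
For $s\in\C_+$, the $l$th fraction has real part in $[0,1]$ and imaginary part of modulus at most $\min\{2^l|s|,(2^l|s|)^{-1}\}$. These bounds sum to at most $4$. Hence $\varphi$ maps $\C_+$ into the rectangle. Also $\varphi(0)=1$ and $\varphi(\infty)=0$. For $\varepsilon>0$, set $\delta=\varepsilon^2$ and
\[
X(s)=I+\sum_{\lambda\in\Omega}\Big[X_\lambda\Big(\varphi\big(\tfrac{s-\lambda}{\varepsilon}\big)\Big)-I\Big],\qquad
Y(s)=\sum_{\lambda\in\Omega}Y_\lambda\Big(\varphi\big(\tfrac{s-\lambda}{\varepsilon}\big)\Big).
\]
These matrices are real, proper and stable, and $X(\infty)=I$.

Suppose that \eqref{nb} is singular along a sequence $(\varepsilon,s,w)$ with $\varepsilon\to0$. Pass to a subsequence on which $w\to w^*$ and every $(s-\lambda)/\varepsilon$ converges in $\C_+\cup\{\infty\}$. At most one of these limits is finite. If none is, then \eqref{nb} tends to $I$.

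Otherwise, let $\zeta$ be the finite limit and $\lambda$ its frequency. If $\zeta\ne0$, the scalar factor in \eqref{nb} tends to $1$. If $\zeta=0$, that factor has modulus at most $1$, while $X(s)\to X_\lambda(1)=0$. In both cases \eqref{nb} tends to
\[
X_\lambda(\varphi(\zeta))+\Gamma(\lambda,w^*)Y_\lambda(\varphi(\zeta)).
\]
Every possible limit is nonsingular, which is a contradiction. So all small $\varepsilon$ work.
\end{Proof}

For the converse, consider an arbitrary law \eqref{ctr}. Appending the actuator state to $z_i$ gives a law of the same form with output $\mu_i$. The closed loop is block triangular with respect to the components. In the diagonal block of a component $\cC$, the controller reads
\[
\Delta(s)z=e^{-s\tau_{com}}Gy,\qquad \mu=K(s)z+e^{-s\tau_{com}}Ly .
\]
Here $G$ and $L$ are constant, while $\Delta(s)-sI$ and $K(s)$ are entire and bounded on $\C_+$.

Let $A,B,C$ be the block diagonal matrices of the agents in $\cC$, and put $\tilde B=\bigoplus_ie^{-sh_i}B_i$. The characteristic function of the block is
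\begin{equation}\label{chi}
\chi(s,B)=\det\begin{pmatrix}sI-A-e^{-s\tau}\tilde BLC&-e^{-s\tau_{con}}\tilde BK(s)\\-e^{-s\tau_{com}}GC&\Delta(s)\end{pmatrix}.
\end{equation}
Put $\Psi=K\Delta^{-1}G+L$. Wherever $sI-A$ and $\Delta(s)$ are nonsingular,
\begin{equation}\label{schur}
\chi(s,B)=\det(sI-A)\,\det\Delta(s)\,\det\big(I-e^{-s\tau}P_\cC(s,w)\Psi(s)\big).
\end{equation}
The closed loop is retarded, so Property \ref{P1} holds exactly when none of these characteristic functions vanishes in $\C_+$ \cite{HV}.

\begin{Lemma}\label{L2}
Let $W'\subset\cP$ be open and nonempty. Suppose that a sequence of laws, for delays with $\tau\to\infty$, has Property \ref{P1} on $W'$. Then every $A_i$ is Hurwitz on $W'$. Moreover, for each component and each $s$ with $\re s>0$, the matrix $\Delta(s)$ is eventually nonsingular and
\[
\det\big(I-e^{-s\tau}M\Psi(s)\big)\to1,
\]
uniformly on bounded sets of complex block diagonal matrices $M$ with $p\times p$ blocks.
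\end{Lemma}

\begin{Proof}
Fix a point of $W'$, with input matrix $B^\circ$, and vary only the entries of the $B_i$. Choose $\rho>0$ such that the closed real cube of radius $2\rho$ about $B^\circ$ stays in $W'$. Each entry occurs in only one row of \eqref{chi}, so $\chi$ is affine in each entry.

Let $B$ lie in the cube of radius $\rho$. Adding $\epsilon$ to one entry multiplies $\chi(s,B)$ by $1+\epsilon T(s)$, where $T$ is holomorphic on $\C_+$. Stability for $-\rho\le\epsilon\le\rho$ shows that $T$ omits all real values of modulus at least $1/\rho$. The function
\[
\psi(z)=\frac{2z}{\rho(1+z^2)}
\]
maps the unit disc conformally onto the complement of these values. Thus $g=\psi^{-1}\circ T$ satisfies $|g|<1$ on $\C_+$.

By \eqref{schur}, $T(s)=O(e^{-\tau\re s})$ as $\re s\to\infty$, uniformly in $\operatorname{Im}s$. Hence $e^{\tau s}g(s)$ is bounded on $\C_+$. Its modulus is at most $1$ on the imaginary axis, and therefore on $\C_+$ by the Phragm\'en--Lindel\"of principle. This gives a bound that does not depend on the law:
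\[
|T(s)|\le\frac1{\rho\sinh(\tau\re s)}\qquad(\re s>0).
\]

Now fix $s$ with $\re s>0$. Changing one entry at a time shows that $\chi(s,B)/\chi(s,B^\circ)\to1$ on the cube of radius $\rho$. These are polynomials in $B$ of bounded degree. The convergence therefore holds coefficientwise, and so uniformly on bounded sets of complex $B$.

At $B=0$ we find that $\det(sI-A)\det\Delta(s)\ne0$ eventually. So $A$ has no eigenvalue with positive real part at any point of $W'$. This also applies to $A+xI$ for small $x>0$, and hence $A$ is Hurwitz.

Finally, choose the point of $W'$ so that all $C_i$ have rank $p$. The linear map $B\mapsto P_\cC(s,w)$ is then onto the complex block diagonal matrices. The last claim follows from \eqref{schur} and $\chi(s,B)/\chi(s,0)\to1$.
\end{Proof}

\begin{Lemma}\label{L3}
A compact set $W\subset\cP$ is tolerable if and only if Assumptions \ref{A2} and \ref{A3} hold and $P_\cC(\lambda,W)$ is admissible over $\F_\lambda$ for every component $\cC$ and every $\lambda\in\Omega$. These conditions already follow if the problem is solvable on one neighborhood of $W$ for a sequence of delays with $\tau\to\infty$.
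\end{Lemma}

\begin{Proof}
(If part.) Choose a compact neighborhood $W'$ of $W$ on which the $A_i$ are Hurwitz and the same paths remain valid. It does not depend on the delays. Given the delays, put
\[
\vartheta(s)=e^{-s(\tau+2N\tau_{com})}(s+1)^{-2N-2}.
\]
Dividing the second matrix of each path by $\vartheta(\lambda)$ shows that Lemma \ref{L1} applies to $\Gamma=\vartheta P_\cC$. It yields $\delta,X,Y$ for each component $\cC$.

As in \cite{LH}, let $e_{vi}=\sum_{j\in\mathcal N_i}a_{ij}(y_i-y_j)$. Then $e_v=(H\otimes I_p)e$, where $H$ is the follower block of the Laplacian. Under Assumption \ref{A2}, $H$ is nonsingular \cite[Remark 3.1]{LH}. Since $H$ is block triangular, its diagonal blocks $H_\cC$ are nonsingular too. Give agent $i$ the minimal $p$-copy internal model
\begin{equation}\label{im}
d(D)\eta_i(t)=e_{vi}(t-\tau_{com}),\qquad \eta_i\in\R^p .
\end{equation}

To send a signal within $\cC$, first filter it locally by $1/(s+1)$. Then pass it through exactly $N$ stages
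\[
\dot\zeta_{l+1}(t)=-\zeta_{l+1}(t)+\zeta_l(t-\tau_{com}),
\]
each of which crosses an edge of $\cC$ or stays at the same agent. Strong connectivity allows any destination in $\cC$. Every agent sends $d(D+\delta)\eta_i$ to one chosen agent of $\cC$. That agent applies the proper system
\[
-\frac{\alpha(s+\delta)}{\alpha(s+1)}\,Y(s)X(s)^{-1}(H_\cC^{-1}\otimes I_p)
\]
and sends the $i$th block of the result to agent $i$, which uses it as $u_i$. This law has the form \eqref{ctr}.

Realize $X^{-1}$ by inverting a stable realization of $X$. If the loop of $\cC$ is cut, it becomes a cascade with characteristic polynomial $\pi(s)\beta(s)^r\det X(s)$. Here $r=p|\cC|$, and $\pi$ is a Hurwitz polynomial that includes the factors $\det(sI-A_i)$. The return difference is
\[
I+\frac{\beta(s+\delta)}{\beta(s)}\,\vartheta P_\cC YX^{-1}.
\]
The closed-loop characteristic function is thus $\pi(s)\beta(s+\delta)^r$ times the determinant of \eqref{nb}. This proves Property \ref{P1} on $W'$.

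Every solution is as smooth as needed for large $t$. Since $d(D)v=0$, applying $d(D)$ to it gives a solution of the unforced closed loop, which tends to zero. By \eqref{im}, $e_v\to0$, and hence $e\to0$.

(Only if part.) Take an open neighborhood $W'$ and a sequence of laws with $\tau\to\infty$. Lemma \ref{L2} gives Assumption \ref{A3} on $W'$.

The followers that cannot be reached from node $0$ form a subsystem driven only by the terms $E_iv$. Start it at zero, and multiply its $E_i$ by a number close to but different from $1$. Its outputs are multiplied by that number. If such followers exist, Property \ref{P2} forces $Fv(t)\to0$ for all $v(0)$, contrary to Assumption \ref{A1}. So Assumption \ref{A2} holds.

Fix $\cC$ and $\lambda\in\Omega$, and let $r=p|\cC|$. We claim that each of the laws satisfies
\begin{equation}\label{ker}
\dim\ker\Delta(\lambda)\ge r .
\end{equation}
If $\alpha(\lambda)=0$, the free motions of the actuators supply $r$ independent null vectors.

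Otherwise $\lambda$ is an eigenvalue of $S$. Take $v=e^{\lambda t}v_\lambda$, with $v_\lambda$ an eigenvector, and a point of $W'$ at which all $C_i$ have rank $p$. The closed loop has a unique solution proportional to $e^{\lambda t}$, and $e=0$ along it. Perturb the $E_i$ slightly for $i\in\cC$, and subtract the two solutions. The difference has zero outputs. By stability, it vanishes on the agents upstream of $\cC$. Its controller amplitude $z$ in $\cC$ therefore satisfies
\[
\Delta(\lambda)z=0,\qquad e^{-\lambda\tau_{con}}P_\cC(\lambda,w)K(\lambda)z+C(\lambda I-A)^{-1}f=0,
\]
where $f$ stacks the perturbations of the vectors $E_iv_\lambda$. The vectors $C(\lambda I-A)^{-1}f$ span $\C^r$. This proves \eqref{ker}.

For $w\in W$, obtain $w^x$ by replacing each $(A_i,B_i)$ with $(A_i+xI,e^{xh_i}B_i)$. There is $x_0>0$ such that $w^x\in W'$ for all $w\in W$ and $0\le x\le x_0$. Moreover,
\begin{equation}\label{shift}
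P_\cC(\lambda+x,w^x)=P_\cC(\lambda,w).
\end{equation}
Let $\Sigma=P_\cC(\lambda,W)$ and $s_0=\lambda+x_0$. By Lemma \ref{L2}, we can fix a law for which $\Delta(s_0)$ is nonsingular and
\begin{equation}\label{start}
\det\big(I-te^{-s_0\tau}M\Psi(s_0)\big)\ne0\qquad(0\le t\le1,\ M\in\Sigma).
\end{equation}

By stability and \eqref{chi}, the matrix $(\Delta(s),-G)$ has full row rank on $\C_+$. Along $s=\lambda+x$, $0\le x\le x_0$, its kernel therefore has a continuous basis $\col(Z(x),X(x))$ over $\F_\lambda$, with $r$ columns. We normalize it by $X(x_0)=I$. By \eqref{ker}, the kernel at $x=0$ is $\ker\Delta(\lambda)\times\{0\}$, so $X(0)=0$. Put
\[
Y(x)=-e^{-s\tau}\big(K(s)Z(x)+LX(x)\big).
\]

Suppose that $(X(x)+MY(x))\zeta=0$ with $\zeta\ne0$ and $M=P_\cC(\lambda,w)$. By \eqref{shift}, the amplitudes $z=Z\zeta$ and $y=e^{s\tau_{com}}X\zeta$ then define a nonzero solution of the block of $\cC$, for the parameter $w^x$, that is proportional to $e^{st}$. This contradicts stability.

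Hence we may follow $(I,tY(x_0))$ from $t=0$ to $t=1$, by \eqref{start}, and then $(X(x),Y(x))$ from $x=x_0$ to $x=0$. This path shows that $\Sigma$ is admissible.
\end{Proof}

\begin{Remark}
The only if part uses just the stated properties of $\Delta$ and $K$. It remains valid when controller states are exchanged with other delays, or instantaneously as in \cite{LH}.
\end{Remark}

\begin{Remark}\label{Rfix}
One obstruction is present at every fixed delay, including zero. Under Assumption \ref{A3}, suppose that one law solves the problem on a neighborhood of $W$. Construct $X(x),Y(x)$ as above, but with $x_0$ large. By stability, $X(x)+P_\cC(\lambda+x,w)Y(x)$ is nonsingular for $w\in W$. It equals $P_\cC(\lambda,w)Y(0)$ at $x=0$, and is uniformly close to $I$ at $x=x_0$. Hence $w\mapsto P_\cC(\lambda,w)$ is homotopic on $W$ to a constant in $GL_r(\F_\lambda)$.
\end{Remark}

\section{Main result}\label{main}

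In the next three lemmas, $\Lambda\subset(\F^{p\times p})^\nu$ is compact. For $k=(k_1,\dots,k_\nu)$, put
\[
M^{[k]}=\bigoplus_{\ell}I_{k_\ell}\otimes M_\ell,\qquad \Sigma_k=\{M^{[k]}:M\in\Lambda\}.
\]

\begin{Lemma}\label{L4}
If all $k_\ell\ge1$ and $\Sigma_k$ is admissible, then $\Lambda$ is regular and $k$ is neutral.
\end{Lemma}

\begin{Proof}
Let $(X,Y)$ be a path for $\Sigma_k$, and put $f_t(M)=\det(X(t)+M^{[k]}Y(t))$. There is $\eta>0$ with $|f_t|\ge\eta$ on $\Lambda$ for all $t$.

The set of $t$ for which $f_t$ has no zero on $\widehat\Lambda$ is open and contains $0$. For each such $t$, applying (F1) to $1/f_t$ gives $|f_t|\ge\eta$ on $\widehat\Lambda$. So the set is also closed, and equals $[0,1]$.

Thus the path is a homotopy on $\widehat\Lambda$, through nonsingular matrices, from $I$ to $M^{[k]}V$, where $V=Y(1)$. It follows that all $M_\ell$ are nonsingular on $\widehat\Lambda$ and that the class of $M^{[k]}$ is zero.

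The reversed path $(Y(1-t)V^{-1},X(1-t)V^{-1})$ shows that the inverses of the matrices in $\Sigma_k$ form an admissible set. The same argument therefore applies to $\Lambda^{-1}$.
\end{Proof}

For the converse, consider a finite collection of typed agents. A \emph{pencil} is a square matrix with one block row of height $p$ for each agent. The row of an agent $i$ of type $\ell$ must have the form $X_i+M_\ell Y_i$, where $X_i,Y_i$ are constant over $\F$ and $M$ is an indeterminate.

Write $\Pi\sim\Pi'$ if a path of pencils, all nonsingular on $\Lambda$, joins $\Pi$ to $\Pi'V$ for some constant nonsingular $V$. This is an equivalence relation on such pencils. It is preserved by direct sums and by reordering the agents.

For a set $\cU$ of agents, let $\Pi_\cU$ be the block diagonal pencil whose block is $M_\ell$ for an agent of type $\ell$ in $\cU$, and $I_p$ for an agent outside $\cU$. We call the agents in $\cU$ \emph{closed} and the others \emph{open}. Admissibility of $\Sigma_k$ means exactly that the all-open and all-closed pencils are equivalent.

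The key fact is that a neutral group can be closed with the help of other agents, which are then returned to their previous state. The helpers may be all open or all closed.

\begin{Lemma}\label{L5}
Let $\Lambda$ be regular and let $g\ne0$ be neutral. There is $k_0$ with the following property. Suppose that $\cU\subset\cU'$ and that $\cU'\setminus\cU$ has $g_\ell$ agents of each type $\ell$. If either $\cU$ or the complement of $\cU'$ contains at least $k_0$ agents of every type, then $\Pi_\cU\sim\Pi_{\cU'}$.
\end{Lemma}

\begin{Proof}
\emph{Step 1: a polynomial homotopy.} By neutrality and (F2), there are an integer $b$, a constant $V$ and a path $Q_t$ in $GL_{bp}(\cA(\Lambda))$ with
\[
Q_0=I,\qquad Q_1=(M^{[g]}\oplus I)V .
\]
The invertible matrices form an open set, and polynomials are dense. So we may take $Q_t$ piecewise linear in $t$ and polynomial in the entries of $M$, of degree at most some $m$.

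\emph{Step 2: open helpers.} For $\zeta\in\F^{bp}$, form a list of vectors $\eta_1,\dots,\eta_{b'}\in\F^p$. The first $b$ are the blocks of $\zeta$. Each later one is $M_\ell E\eta_j$, where $\eta_j$ is an earlier vector and $E$ has one entry equal to $1$ and the others zero.

The entries of $M_\ell E\eta_j$ are the products of a chosen entry of $\eta_j$ with the entries of a chosen column of $M_\ell$. Hence a suitable finite list contains, among its entries, every product of an entry of $\zeta$ with a monomial of degree at most $m$. The stacked list $\eta$ is the solution of
\[
(I-Z(M))\eta=U\zeta .
\]
Here $U$ is constant and $Z(M)$ is strictly block lower triangular. Each block row of $Z(M)$ is some $M_\ell$ times a constant matrix, possibly zero.

The polynomial $Q_t-(1-t)Q_0-tQ_1$ is zero at $t=0$ and $t=1$. Its coefficients therefore define a continuous matrix $T_t$, independent of $M$, with $T_0=T_1=0$ and
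\[
Q_t=(1-t)Q_0+tQ_1+T_t(I-Z(M))^{-1}U .
\]
Consider
\begin{equation}\label{pen}
\begin{pmatrix}(1-t)Q_0+tQ_1&T_t\\-U&I-Z(M)\end{pmatrix}.
\end{equation}
This is a pencil for the group $g$ together with at most $b+b'$ helpers. Its determinant is $\det Q_t$, so it is nonsingular on $\Lambda$.

At $t=0$ and $t=1$, the pencil \eqref{pen} is block triangular. There we can scale $U$ and $Z$ to zero without changing the determinant. We obtain a path from $I$ to $Q_1\oplus I$, which closes the group and leaves the helpers open. Taking the direct sum with the blocks of all other agents proves the claim when the complement of $\cU'$ is large.

\emph{Step 3: closed helpers.} Regard $\cA(\Lambda^{-1})$ as an algebra of functions on $\Lambda$. By regularity and (F1), $\cA(\Lambda)$ contains the entries of the $M_\ell^{-1}$, and $\cA(\Lambda^{-1})$ contains the entries of the $M_\ell$. The two algebras therefore coincide.

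It follows that $VQ_t^{-1}V^{-1}$ is a path in $GL_{bp}(\cA(\Lambda^{-1}))$ from $I$ to $((M^{[g]})^{-1}\oplus I)V^{-1}$. Apply the approximation of Step 1 and the construction of Step 2 in the indeterminates $M_\ell^{-1}$. This gives a path of matrices, nonsingular on $\Lambda$, with block rows $X_i+M_\ell^{-1}Y_i$. It leads from $I$ to $((M^{[g]})^{-1}\oplus I)V'$, with $V'$ constant.

Multiply each block row on the left by its own $M_\ell$. The rows become $Y_i+M_\ell X_i$, so we have a path of pencils. It starts with the group and the helpers closed. It ends, up to $V'$, with the group open and the helpers closed. This proves the claim when $\cU$ is large.
\end{Proof}

\begin{Lemma}\label{L6}
If $\Lambda$ is regular, there is $k_*$ such that $\Sigma_k$ is admissible for every neutral $k$ with all $k_\ell\ge k_*$.
\end{Lemma}

\begin{Proof}
If there is no nonzero neutral vector, take $k_*=1$. Otherwise, by Dickson's lemma, the nonzero neutral vectors have finitely many minimal elements $g^1,\dots,g^m$ in the componentwise order. A nonnegative difference of neutral vectors is neutral. Hence every neutral $k$ equals $\sum_an_ag^a$ for some integers $n_a\ge0$.

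Let $k_0$ satisfy Lemma \ref{L5} for all the $g^a$. Let $\gamma$ be the sum of all their entries, and put $k_*=2(k_0+\gamma)$.

Divide the agents into $n_a$ groups of composition $g^a$, for $a=1,\dots,m$. Close the $j$th group of composition $g^a$ at time $j/n_a$, taking ties in any order. Just before and just after a step at time $t$, the number of closed groups of composition $g^a$ lies in $[tn_a-1,tn_a]$. The number of closed agents of type $\ell$ then lies in $[tk_\ell-\gamma,tk_\ell]$.

If $t\le1/2$, at least $k_0$ agents of every type are open after the step. If $t>1/2$, at least $k_0$ agents of every type are closed before it. So Lemma \ref{L5} applies to every step, and the all-open pencil is equivalent to the all-closed one.
\end{Proof}

We return to the network with uncertainty set $W_\Theta$. For a component $\cC$, let $k_\ell(\cC)$ be the number of its agents of type $\ell$. Under Assumption \ref{A3}, define the joint response set
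\[
\Lambda_{\cC,\lambda}=\Big\{\big(P(\lambda,\theta_\ell)\big)_{\ell:\,k_\ell(\cC)>0}\ :\ \theta\in\Theta\Big\},\qquad\lambda\in\Omega,
\]
over $\F_\lambda$. It depends on $\cC$ only through the types that are present.

\begin{Theorem}\label{T1}
Consider the square agents \eqref{sys} and the laws \eqref{ctr} under Assumption \ref{A1}, with $\Theta$ compact. If $W_\Theta$ is tolerable, then Assumptions \ref{A2} and \ref{A3} hold and, for every component $\cC$ and every $\lambda\in\Omega$,
\begin{equation}\label{law}
\Lambda_{\cC,\lambda}\ \text{is regular, and its charges satisfy}\quad\sum_{\ell:\,k_\ell(\cC)>0}k_\ell(\cC)\,c_\ell=0 .
\end{equation}
If one of these conditions fails, then on each fixed neighborhood of $W_\Theta$ the problem is unsolvable for all sufficiently large $\tau$.

Conversely, there is an integer $k_*$, depending only on $\Theta$ and $\Omega$, such that these conditions imply tolerability whenever every nonzero $k_\ell(\cC)$ is at least $k_*$. The law can then be chosen so that each agent carries the minimal $p$-copy internal model \eqref{im} and receives only its delayed relative output $e_{vi}$ and delayed controller states of its neighbors.
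\end{Theorem}

\begin{Proof}
After reordering the agents, $P_\cC(\lambda,W_\Theta)$ is the set $\Sigma_k$ formed from $\Lambda_{\cC,\lambda}$ and the positive numbers $k_\ell(\cC)$. The first two assertions follow from Lemmas \ref{L3} and \ref{L4}.

There are finitely many subsets of types and finitely many $\lambda\in\Omega$. Let $k_*$ be the largest constant given by Lemma \ref{L6} for the regular response sets that they define, or $1$ if there is none. The converse follows from Lemma \ref{L6} and the construction in Lemma \ref{L3}.
\end{Proof}

For nominally identical agents, write $\Lambda_\lambda=P(\lambda,\Theta)$.

\begin{Theorem}\label{T2}
Let $\nu=1$, and let Assumptions \ref{A1} and \ref{A3} hold. There is a set $\cK$ of positive integers, closed under addition and depending only on $\Theta$ and $\Omega$, with the following properties.
\begin{itemize}
\item[(i)] $W_\Theta$ is tolerable if and only if Assumption \ref{A2} holds and the size of every component belongs to $\cK$.
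\item[(ii)] $\cK$ is nonempty if and only if every $\Lambda_\lambda$, $\lambda\in\Omega$, is regular and has a charge of finite order.
\item[(iii)] In that case, let $q$ be the least common multiple of these orders. Then $\cK$ consists of multiples of $q$ and contains all sufficiently large ones.
\end{itemize}
\end{Theorem}

\begin{Proof}
Let $\cK$ be the set of $k\ge1$ such that $\{I_k\otimes M:M\in\Lambda_\lambda\}$ is admissible for all $\lambda\in\Omega$. Direct sums of paths show that $\cK$ is closed under addition. Part (i) is Lemma \ref{L3}. A size $k$ is neutral exactly when the order of the charge is finite and divides $k$. So (ii) and (iii) follow from Lemmas \ref{L4} and \ref{L6}.
\end{Proof}

To evaluate charges, we use classical facts about the stable orthogonal group $O$ \cite{Ste}. A full planar rotation generates $\pi_1(O)=\mathbb Z/2$. Left multiplication by unit quaternions generates $\pi_3(O)=\mathbb Z$. The map $\pi_3(SO(3))=\mathbb Z\to\pi_3(O)$ is injective.

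\begin{Corollary}\label{C1}
In the setting of Theorem \ref{T2}, the following hold.
\begin{itemize}
\item[(i)] Let $p=1$. Then $\cK$ is nonempty exactly when the origin lies in the unbounded component of $\C\setminus\Lambda_\lambda$ for all $\lambda\in\Omega$. If so, $\cK$ consists of the even positive integers when $0\in\Omega$ and $\Lambda_0$ contains both signs, and of all positive integers otherwise.
\item[(ii)] Let $\Omega=\{0\}$, and let all steady-state gains be nonsingular. If $p\le2$, then $\cK$ contains all large even integers. If $\Lambda_0$ is contractible, then $\cK$ contains all large integers.
\item[(iii)] Every positive integer occurs as $q$, already with $\Omega=\{0\}$ and $p=n=11$.
\end{itemize}
\end{Corollary}

\begin{Proof}
(i) The condition is necessary by regularity and (F1). Assume that it holds. For $\lambda\ne0$, join $\infty$ to $0$ outside $\Lambda_\lambda$, and write this path in homogeneous coordinates as $-X/Y$. This makes size $1$ admissible.

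If $\Lambda_0$ has one sign, use $X=1-t$ and $Y=\pm t$. If it has both signs, the sign of $\det(I_k\otimes M)$ excludes odd $k$. Size $2$ is admissible with $X=(1-t)I$ and $Y=tJ$.

(ii) Regularity follows from (F1). On a contractible set every charge is zero. For $p\le2$, the group $GL_p(\R)$ deformation retracts onto two points or two circles. The map $M\mapsto I_2\otimes M$ has positive determinant and sends each circle to twice a class of $\pi_1(O)$. So twice the charge is zero.

(iii) Attach a $3$-cell to the sphere $S^2$ by a map of degree $q$, and call the resulting complex $Z$. Let $f:Z\to S^3\subset SO(4)$ collapse $S^2$, where $S^3$ acts by quaternion multiplication. The exact sequence of based homotopy classes
\[
\pi_3(O)\xrightarrow{\ q\ }\pi_3(O)\longrightarrow[Z,O]
\]
shows that $[f]$ has order $q$. Since $Z$ has dimension three, it has an embedding $g:Z\to(0,\infty)^7$. Take the models
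\[
A=-I,\qquad B=f(z)\oplus\operatorname{diag}g(z),\qquad C=I,\qquad h=0,\qquad z\in Z .
\]
Then $\Lambda_0$ is homeomorphic to $Z$. The positive diagonal block deforms to $I$, so the charge is $[f]$.
\end{Proof}

\begin{Remark}
The benefit of cooperation comes from shared uncertainty. If a product set $\{M\oplus M'\}$ is admissible, then so is each factor. Indeed, fix $M'$ and split a path into block rows $X_1,X_2$ and $Y_1,Y_2$. Take a continuous basis $Z(t)$ of $\ker(X_2+M'Y_2)$ with $Z(0)=\col(I,0)$. Then $(X_1Z,Y_1Z)$ is a path for the first factor. By Lemma \ref{L3}, agents with independent uncertainty sets tolerate together only what each tolerates alone.
\end{Remark}

\section{Example}\label{ex}

We give three cases in which the answer is exact for teams of all sizes. Assumption \ref{A2} holds in each.

\medskip\noindent\textbf{(1) A common unknown planar rotation}

Consider planar double integrators that track a ramp, with transfer matrix
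\[
\frac{b\,R(\phi)}{s^2},\qquad 0<b_1\le b\le b_2,\quad\phi\in\R/2\pi\mathbb Z,
\]
where $R(\phi)$ is rotation by $\phi$. In \eqref{sys}, this corresponds to $\alpha(s)=s^2$, $h=0$ and
\[
A=\begin{pmatrix}-I_2&I_2\\0&-I_2\end{pmatrix},\qquad B=\begin{pmatrix}0\\bR(\phi)\end{pmatrix},\qquad C=\begin{pmatrix}I_2&0\end{pmatrix}.
\]
Here $\Omega=\{0\}$ and $\Lambda_0=\{bR(\phi)\}$. The loop $\phi\mapsto I_k\otimes R(\phi)$ is nontrivial in $\pi_1(O)$ for odd $k$. So odd sizes are not neutral.

For $k=2$, put $\Xi=\operatorname{diag}(1,-1)$ and take
\[
X=(1-t)I_4,\qquad Y=t\,J\otimes\Xi .
\]
Since $R(\phi)\Xi$ is a reflection, $(J\otimes bR(\phi)\Xi)^2=-b^2I_4$. Hence
\[
\det\big(X+(I_2\otimes bR(\phi))Y\big)=\big((1-t)^2+t^2b^2\big)^2>0 .
\]
Therefore $W_\Theta$ is tolerable exactly when every component has even size. By Remark \ref{Rfix}, an odd component prevents robust regulation even without delays.

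The four-follower graph in the example of \cite{LH} has the follower edges $2\to1$, $1\to3$, $1\to4$, $2\to4$ and $3\to4$. Its components are single agents, so it fails despite its spanning tree. It still fails if the edge $3\to2$ is added. Adding the single edge $4\to2$ makes the problem solvable at every delay.

\medskip\noindent\textbf{(2) A common unknown spatial rotation}

Let $\Omega=\{0\}$, and let type 1 have response $R/(s+1)$, with $R\in SO(3)$ unknown. Its charge has infinite order, as is seen on $\pi_3$. No team of this type tolerates the uncertainty, whatever its size and graph.

Let type 2 have response $R^T/(s+1)$, with the same $R$. Then $c_2=-c_1$, so neutrality requires $k_1=k_2$. For one agent of each type, the path
\[
X=(1-t)I_6,\qquad Y=t\,J\otimes I_3
\]
has determinant $((1-t)^2+t^2)^3>0$. Thus the uncertainty is tolerable exactly when the two types are equally numerous in every component.

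\medskip\noindent\textbf{(3) Complementary unknown delays}

Let $p=1$ and $\Omega=\{\pm\mathrm j\omega\}$ with $\omega>0$. Let the two types have responses
\[
\frac{e^{-sh}}{s+1}\quad\text{and}\quad\frac{e^{-s(\bar h-h)}}{s+1},\qquad0\le h\le\bar h,\quad\omega\bar h\ge2\pi .
\]
For either type alone, the response set is a circle about the origin. It is not regular, so a component with only one type fails.

The joint response set at $\mathrm j\omega$ is
\[
\{(\kappa z,\kappa\bar z):|z|=1\},\qquad \kappa=\frac{e^{-\mathrm j\omega\bar h/2}}{1+\mathrm j\omega}.
\]
Polynomials are dense in the continuous functions on this set and on its inverse, so both equal their hulls. The charges are the winding numbers $1$ and $-1$, and neutrality again requires $k_1=k_2$.

For one agent of each type, the path $X=(1-t)I_2$, $Y=t\kappa^{-1}J$ has determinant $(1-t)^2+t^2>0$. The conjugate path serves at $-\mathrm j\omega$. Hence this delay uncertainty, however large $\bar h$ is, is tolerable exactly when every component is balanced between the two types.

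\section{Conclusion}\label{con}

For square agents and linear time-invariant output feedback, we have characterized the compact uncertainty sets that large teams tolerate at every delay. Beyond a spanning tree and stable uncertain dynamics, every component must have regular response sets and zero total charge. Cycles of communication can thus provide robustness that no agent has alone, and the exact composition of a component can decide solvability.

We have not estimated $k_*$. Below it, the exact test is Lemma \ref{L3}. Our construction uses knowledge of the graph and does not optimize controller order, message size or convergence rate. Nonsquare agents and state feedback, both of which are allowed in the local result of \cite{LH}, are not treated here.

\end{document}
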